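# Smoothing the Alignment Game: An Exact Exponential Threshold for Owner Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the alignment game, an Owner and then the Public curate a model's outputs by Bradley–Terry selection from pools of sizes $K$ and $M$, and the model is retrained on the survivors. The paper that introduced the game claims that the Owner prevails when the two disagree, and suggests smoothing kernels as a route to pluralism. We show that without smoothing the claim fails for every $K,M\ge2$. We then add Gaussian smoothing of small bandwidth $\sigma$ on a convex output space. We consider rewards that fall linearly, and steeply on the scale $\sigma$, with the distance to a convex optimal set. In this setting the Owner dominates exactly when

$$\prod_{j=1}^{M}\frac{Kj}{Kj+1}>\frac12,$$

and otherwise the Public does. The dominant curator wins from every initial distribution and against every strategy of the other. The Public therefore needs a pool of size $(e^{-\gamma}+o(1))\,2^K$, where $\gamma$ is Euler's constant. When both curators use such rewards, the model concentrates near the loser's favourite points among the winner's optima. In this regime, smoothing produces a *serial dictatorship*.

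## 1 Introduction

A generative model that is retrained on its own curated outputs drifts toward the preferences of its curator (Ferbach et al., 2024). *The Alignment Game* (Anonymous), which we call AG, asks what happens when two curators act in turn. Its Theorem 3 states that if their optimal sets are disjoint, the Owner fixes the support of the limit and the Public only chooses within it. The same statement appears in Falahati et al. (2026a), whose convergence conclusions Sarker et al. (2026) adopt as a hypothesis. AG closes by proposing smoothing kernels as one way to support the values of both parties. We examine the claim and the proposal together.

Our first contribution is a lower bound on the pool size that the Public needs, with a matching upper bound. Without smoothing, moving first does not guarantee dominance. With Gaussian smoothing and steep distance rewards, the Owner dominates if and only if $M$ is below an explicit threshold $M^*(K)\sim e^{-\gamma}2^K$. From the threshold on, the Public dominates. An exponential lower bound, without the exact constant, also holds for general rewards and kernels under a local improvement condition.

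Our second contribution locates the model inside the winner's optimal set. For steep distance rewards and small bandwidth, we prove the Public refinement described in AG when $M<M^*(K)$, and its mirror image when $M\ge M^*(K)$. This holds in every dimension, and the optimal sets may have corners or empty interior.

Other work on several preferences mixes them within one selection step (Zhao et al., 2025; Falahati et al., 2026b), so no curator moves first. The closest mathematics lies elsewhere. On a line, with opposed and noiseless selection, our loop is a minimax recursion (Pearl, 1980) with additive noise, related to those of Devroye and Kamoun (1996) and Angel et al. (2026). Its tail function solves a bistable integrodifference equation (Lui, 1983). Wang et al. (2002) found the equal-area rule for the direction of such fronts, and in that special case our threshold can be read off from their rule. Our Lemma 4 localizes their argument and combines it with an iteration in the style of Weinberger (1982). Bradley–Terry noise, higher dimensions and an arbitrary opponent require a robust version of that argument. The refinement theorem has no scalar reduction. We prove it by deforming Feynman–Kac ancestral paths (Del Moral, 2004), in the spirit of Mermin–Wagner arguments (Pfister, 1981).

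## 2 Mathematical Framework

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D$. Write $\Pi_A$ for the nearest-point projection onto a closed convex set $A$, and $B_\varepsilon(A)$ for its open $\varepsilon$-neighbourhood. Rewards are bounded and measurable.

**Definition 1 (Curation).** For a pool size $n\ge2$ and a reward $r$, let $T_{n,r}p=H^p_{n,r}\,p$, where

$$H^p_{n,r}(x)=\mathbb E_{Y_1,\dots,Y_{n-1}\sim p}\left[\frac{n\,e^{r(x)}}{e^{r(x)}+\sum_j e^{r(Y_j)}}\right].$$

This is the law of the Bradley–Terry (1952) winner among $n$ independent draws from $p$.

**Definition 2 (Smoothing).** $S_\sigma p$ is the law of $\Pi_{\mathcal X}(X+\sigma Z)$, where $X\sim p$ and $Z\sim N(0,I_d)$ are independent.

**Definition 3 (Distance Rewards).** Given optimal sets $A_O$ and $A_P$, let $\rho_O$ and $\rho_P$ be the distances to them. Curator $i$ uses a *$B$-steep distance reward* if $r_i=-\beta_i\rho_i$ with $\beta_i\sigma\ge B$. The *refined optima* are

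$$A_{P|O}=\operatorname*{arg\,min}_{A_O}\rho_P,\qquad A_{O|P}=\operatorname*{arg\,min}_{A_P}\rho_O.$$

**Definition 4 (Threshold).** Let

$$w(K,M)=\prod_{j=1}^M\frac{Kj}{Kj+1},\qquad M^*(K)=\min\{M: w(K,M)<\tfrac12\}.$$

**Assumption 1.** $K,M\ge2$, and $A_O,A_P$ are nonempty compact convex subsets of the interior of $\mathcal X$.

## 3 Problem Definition

Starting from any probability measure $p_0$, each round has three stages.

1. **Owner curation:** $\tilde p_t=T_{K,r_O}p_t$.
2. **Public curation:** $\hat p_t=T_{M,r_P}\tilde p_t$.
3. **Smoothed retraining:** $p_{t+1}=S_\sigma\hat p_t$.

Setting $\sigma=0$ gives equation (11) of AG. For $\sigma>0$, the third stage is Gaussian kernel density estimation with unlimited data, clipped to $\mathcal X$.

**Remark 1.** The first mover is the curator who acts directly after retraining. If retraining is placed between the Owner and the Public, as in the verbal description in AG, the model follows this loop with the two names exchanged. All results then apply with the Public as first mover.

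## 4 Theoretical Analysis

**No smoothing.** We begin with the original loop.

**Proposition 1 (No Dominance Without Smoothing).** *Let $\sigma=0$ and take two outputs. The Owner prefers one by a reward margin $\Delta_O$, and the Public prefers the other by $\Delta_P$. Let $K,M\ge2$.*

*(i) If $\Delta_O=1$ and $\Delta_P=2$, the point mass on the Public's favourite attracts all nearby distributions.*

*(ii) If both margins are large enough, each point mass attracts all nearby distributions.*

Part (i) contradicts Theorem 3 of AG. Lemma 9 there takes $M/(1+(M-1)e^{-\Delta})$ to be less than one, but it exceeds one. Part (ii) shows that, with steep rewards, the initial distribution can decide the winner. Smoothing changes this.

**Theorem 1 (Exact Threshold for Dominance).** *Under Assumption 1, for every $\varepsilon>0$ there are constants $B,C$, depending only on $K,M,d,\varepsilon$, such that the following hold for every $\sigma>0$, every $p_0$ and all $t\ge CD/\sigma$.*

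*(i) Owner dominance: If $M<M^*(K)$ and the Owner uses a $B$-steep distance reward, then $p_t(\rho_O>C\sigma)\le\varepsilon$.*

*(ii) Public dominance: If $M\ge M^*(K)$ and the Public uses a $B$-steep distance reward, then $p_t(\rho_P>C\sigma)\le\varepsilon$.*

*In both cases the other curator may use any reward and may change it adaptively in every round. Moreover, $M^*(K)=e^{-\gamma}2^K(1+O(1/K))$.*

For example, $M^*(2)=3$, $M^*(3)=6$ and $M^*(4)=11$. The number $w$ has a simple meaning. Under noiseless and opposed selection from a law without ties, it is the probability that the Owner prefers a twice-curated sample to a fresh one. It never equals $1/2$, so there is always a winner.

If $A_O$ and $A_P$ are disjoint and $\sigma$ is small, the two conclusions are incompatible. The threshold is therefore exact: no choice of rewards lets the weaker curator overturn it.

**Remark 2.** The order $1/\sigma$ of the waiting time is optimal. Theorem 1 also survives finite data. Suppose each round smooths the empirical measure of $n$ independent draws from $\hat p_t$. Then the conclusion holds for all $CD/\sigma\le t\le T$ with probability at least $1-2Te^{-cn}$, where $c>0$ depends only on $K,M,\varepsilon$.

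**Refinement.** The weaker curator still decides where in the winner's optimal set the model settles.

**Theorem 2 (Serial Dictatorship).** *Under Assumption 1, let $A^*=A_{P|O}$ if $M<M^*(K)$, and $A^*=A_{O|P}$ otherwise. For every $\varepsilon>0$ there are $B,C,\sigma_0>0$, depending on $K,M,\varepsilon,\mathcal X,A_O,A_P$, with the following property. If $\sigma\le\sigma_0$ and both curators use $B$-steep distance rewards, then for every $p_0$,*

$$p_t\big(\mathcal X\setminus B_\varepsilon(A^*)\big)\le\varepsilon\qquad\text{for all }t\ge C/\sigma.$$

This covers all three regimes of AG. If the optimal sets meet, then $A^*=A_O\cap A_P$ for all pool sizes. If they are disjoint balls, then $A^*$ is a single point, which jumps from the Owner's ball to the Public's at $M=M^*(K)$. In that case smoothing removes the dependence on initialization up to $\varepsilon$, but leaves at most $\varepsilon$ of the mass on the loser's optima.

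**General rewards and kernels.** Convexity and Gaussian noise give the exact constant. The exponential lower bound needs only a chance of improvement at each retraining.

**Theorem 3 (General Lower Bound).** *Let $\mathcal X$ be any compact metric space, let $r_O$ be continuous, and replace $S_\sigma$ by a Markov kernel $S$. Suppose that for some $q\in(0,1)$, $b>0$ and $\lambda\in\mathbb R$,*

$$S\big(x,\{r_O\ge\min(r_O(x),\lambda)+2b\}\big)\ge q\qquad\text{for all }x.$$

*Let $0<\varepsilon\le(1-q)/K$, and suppose that $b\ge\log(11KM/\varepsilon)$ and $M\le\frac\varepsilon3(1-q)^{-K}$. Then for every $p_0$ and every strategy of the Public, the training data satisfy $\hat p_t(r_O<\lambda)\le\varepsilon$ for all $t\ge(\lambda-\min r_O)/b$.*

## 5 Conclusion

Owner dominance is false in the original alignment game. With narrow Gaussian smoothing and steep distance rewards, it holds together with Public refinement exactly up to a threshold of about $0.56\cdot2^K$. In this regime the proposed remedy replaces dependence on initialization by a dictatorship, and the position of the training step is worth an exponential factor in pool size.

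Our theorems give concentration at all late times, and we do not prove that $p_t$ converges. They also require rewards that are steep on the scale of the kernel. The limit $\sigma\to0$ with fixed rewards remains open here, as does the exact threshold for general reward shapes.

## References

O. Angel, G. Ray, and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539, 2026.

Anonymous. The alignment game: The inevitable conflict of values for shaping the future of generative models. Manuscript under review.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39:324–345, 1952.

P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

L. Devroye and O. Kamoun. Random minimax game trees. In *Random Discrete Structures*, Springer, 1996.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The alignment game: A theory of long-horizon alignment through recursive curation. *AAAI*, 2026a. arXiv:2511.12804.

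A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse. *ICML*, 2026b. arXiv:2605.07724.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

R. Lui. Existence and stability of travelling wave solutions of a nonlinear integral operator. *J. Math. Biol.*, 16:199–220, 1983.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14:113–138, 1980.

C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 79:181–188, 1981.

A. Sarker, S. Zilberstein, M. Choudhury, M. Nakamura, and S. Mahmud. The impossibility of universal alignment: What must be sacrificed? arXiv:2612.04420, 2026.

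M.-H. Wang, M. Kot, and M. G. Neubert. Integrodifference equations, Allee effects, and invasions. *J. Math. Biol.*, 44:150–168, 2002.

H. F. Weinberger. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.*, 13:353–396, 1982.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Proofs

### A.1 Curation Without Smoothing

**Lemma 1 (Selection Bounds).** *The weight $H^p_{n,r}(x)$ is at most $n$ and is a nondecreasing function of $r(x)$. For every measurable $E$, every $\lambda$ and every $b>0$:*

*(a) $T_{n,r}p(E)\le1-(1-p(E))^n\le n\,p(E)$;*

*(b) $T_{n,r}p(r<\lambda-b)\le p(r<\lambda)^n+ne^{-b}$;*

*(c) $H^p_{n,r}(x)\le n\big(p(r<\lambda)^{n-1}+e^{-b}\big)$ whenever $r(x)\le\lambda-b$.*

*Proof.* The first sentence follows from the definition. Part (a) holds because the winner belongs to the pool. For (b) and (c), note that if some candidate has reward at least $\lambda$, then a candidate with reward at most $\lambda-b$ wins with probability at most $e^{-b}$. □

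*Proof of Proposition 1.* The mass of the Owner's favourite evolves by a polynomial map that fixes $0$ and $1$. Its derivative at $0$ is

$$\mu(\Delta_O,\Delta_P)=\frac{K}{1+(K-1)e^{-\Delta_O}}\cdot\frac{M}{1+(M-1)e^{\Delta_P}}\le \frac{2e^{\Delta_O}}{1+e^{\Delta_P}}.$$

Its derivative at $1$ is $\mu(-\Delta_O,-\Delta_P)$. We have $\mu(1,2)<1$, and both derivatives tend to zero as the two margins tend to infinity. □

### A.2 Dominance

In A.2 and A.3 we measure lengths in units of $\sigma$. The bandwidth is then $1$, the diameter is $D/\sigma$, and a $B$-steep reward has slope at least $B$.

Call the Owner *dominant* if $M<M^*(K)$, and the Public dominant otherwise. Let $A$ be the dominant curator's optimal set and $\rho$ the distance to it. On $[0,1]$ define

$$\phi(u)=\begin{cases}1-(1-u^K)^M&\text{if the Owner is dominant,}\\ \big(1-(1-u)^K\big)^M&\text{if the Public is dominant,}\end{cases}\qquad J(a)=\int_0^a\big(u-\phi(u)\big)\phi'(u)\,du.$$

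**Lemma 2 (Area Condition).** *We have $J>0$ on $(0,1]$. Also $M^*(K)=e^{-\gamma}2^K(1+O(1/K))$.*

*Proof.* Integration by parts gives $\int_0^1(1-u^K)^M\,du=w(K,M)$. The equality $w=1/2$ would say $2\prod_j Kj=\prod_j(Kj+1)$, which is false modulo $K$. Since $w$ decreases in $M$, in both cases

$$J(1)=\tfrac12-\int_0^1\phi=|w-\tfrac12|>0.$$

The derivative $\phi'$ is strictly log-concave and vanishes at $0$ and $1$. So $\phi'=1$ at no more than two points, and $u-\phi(u)$ changes sign exactly once in $(0,1)$, from positive to negative. Thus $J$ rises from $J(0)=0$ and then falls to $J(1)>0$.

Finally, uniformly in $M$,

$$-\log w=\sum_{j\le M}\log\Big(1+\frac1{Kj}\Big)=\frac{\log M+\gamma+O(1/M)}{K}+O(K^{-2}).$$

Comparing this with $\log2$ gives the asymptotics. □

For nonincreasing $U:\mathbb R\to[0,1]$, let $QU(s)=\mathbb E\,\phi(U(s-Z_1))$, where $Z_1\sim N(0,1)$. The operator $Q$ preserves order and commutes with translations. The function $QU$ is $\frac12$-Lipschitz, because the normal density is below $\frac12$. Put $U_t(s)=p_t(\rho>s)$.

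**Lemma 3 (One-Step Comparison).** *For every $\epsilon\in(0,1)$ there are $B,s_0>0$, depending only on $K,M,d,\epsilon$, such that if the dominant curator uses a $B$-steep distance reward, then*

$$U_{t+1}(s)\le QU_t(s)+\epsilon\qquad\text{for all }s\ge s_0,$$

*whatever reward the other curator uses.*

*Proof.* Let $\eta=\epsilon/3$. Apply Lemma 1(b) to the dominant curator and Lemma 1(a) to the other. The map $v\mapsto1-(1-v)^M$ is $M$-Lipschitz, so in either case

$$\hat p_t(\rho>s)\le\phi(U_t(s-\eta))+KMe^{-B\eta}.\tag{1}$$

Choose $B$ so that the last term is at most $\eta$. Choose $R$ with $\Pr(|Z|>R)\le\eta$, and set $s_0=2R+R^2/(2\eta)$.

For $x\in\mathcal X$, write $x-\Pi_Ax=\rho(x)n$ with $n$ a unit vector, and let $Z_1=\langle n,Z\rangle$. Since $A\subset\mathcal X$, projecting onto $\mathcal X$ does not increase $\rho$. Suppose that $|Z|\le R$ and $\rho(x+Z)>s\ge s_0$. Then $\rho(x)+Z_1>s-2R\ge R^2/(2\eta)$, and so

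$$\rho(x+Z)\le\sqrt{(\rho(x)+Z_1)^2+R^2}\le\rho(x)+Z_1+\eta.$$

Averaging over $x\sim\hat p_t$ and using (1) gives

$$U_{t+1}(s)\le QU_t(s-2\eta)+2\eta\le QU_t(s)+3\eta.\qquad\square$$

**Lemma 4 (Barrier).** *For all sufficiently small $\epsilon>0$, there is a nonincreasing $\frac12$-Lipschitz function $W>0$ with $W(-\infty)>1$, $W(+\infty)\le3\epsilon$ and*

$$Q(\min(W,1))+2\epsilon\le W.$$

*Proof.* Fix $u_0\in(0,1)$ such that $\phi(u)\le u/3$ on $[0,u_0]$. By Lemma 2 we may assume that $3\epsilon\le u_0$ and $5\epsilon<\min_{[u_0,1]}J$. Define

$$V_0=\mathbf 1_{(-\infty,0)},\qquad V_{n+1}=\max\big(V_0,\ \min(1,QV_n+2\epsilon)\big).$$

Each $V_n$ is nonincreasing and is continuous on $[0,\infty)$. The sequence increases to a limit $V$. By induction, $v_n:=V_n(+\infty)\le3\epsilon$. The task is to bound $v:=V(+\infty)$.

Let $\nu$ be the measure with $\phi(V_n(s))=\phi(v_n)+\nu((s,\infty))$. It has mass at most one, lives on $[0,\infty)$, and has no atom in $(0,\infty)$. For $s>0$ we have $V_n(s)\le V_{n+1}(s)\le QV_n(s)+2\epsilon$. Hence

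$$V_n(s)-\phi(V_n(s))\le\int k(s-y)\,\nu(dy)+2\epsilon,\qquad k(x)=\operatorname{sign}(x)\Pr(Z_1>|x|).$$

Multiply by $\chi(s)=\min(s/L,1)$ and integrate against $\nu(ds)$. Since $k$ is odd and $|xk(x)|\le1$,

$$\iint\chi(s)k(s-y)\,d\nu\,d\nu=\frac12\iint\big(\chi(s)-\chi(y)\big)k(s-y)\,d\nu\,d\nu\le\frac1{2L}.$$

For the left side, write $\chi(s)=\frac1L\int_0^L\mathbf 1_{a<s}\,da$ and substitute $u=V_n(s)$. The result is $\frac1L\int_0^LJ(V_n(a))\,da-J(v_n)$. As $J(v_n)\le v_n\le3\epsilon$, we obtain

$$\frac1L\int_0^LJ(V_n(a))\,da\le\frac1{2L}+5\epsilon.$$

Let $n\to\infty$ and then $L\to\infty$. This gives $J(v)\le5\epsilon$, so $v<u_0$.

By monotone convergence, $V=\max(V_0,\min(1,QV+2\epsilon))$. Thus $v\le\phi(v)+2\epsilon\le v/3+2\epsilon$, that is, $v\le3\epsilon$. Take $W=QV+2\epsilon$. It has the required limits, and $\min(W,1)\le V$ gives the required inequality. □

*Proof of Theorem 1.* Take $\epsilon\le\varepsilon/4$ small enough for Lemma 4, and take $B,s_0$ from Lemma 3. Translate $W$ so that $W\ge1$ on $(-\infty,s_0]$. Let $m_t=\max(0,D/\sigma-\epsilon t)$. We claim that

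$$U_t(s)\le W(s-m_t)\qquad\text{for all }s,t.$$

This holds at $t=0$ because $\rho\le D/\sigma$. Assume it at time $t$. For $s<s_0$ we have $W(s-m_{t+1})\ge1$. For $s\ge s_0$, Lemmas 3 and 4 give

$$U_{t+1}(s)\le W(s-m_t)-\epsilon\le W(s-m_{t+1})-\epsilon/2.\tag{2}$$

This proves the claim. Choose $C\ge1/\epsilon$ with $W(C)\le4\epsilon$. For $t\ge CD/\sigma$ we have $m_t=0$, so $U_t(C)\le\varepsilon$. □

*Proof of Remark 2.* The measure $p_t$ is at most $(KM)^t$ times the law of the uncurated chain. Starting from a point mass, the mass that has moved a distance $x$ is therefore at most $(KM\,\mathbb Ee^{|Z|})^te^{-x}$. Moving a distance of order $1/\sigma$ thus takes order $1/\sigma$ rounds.

For finite data, we use Massart's (1990) inequality: an empirical distribution function from $n$ samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$. So in each round, with probability at least $1-2e^{-n\epsilon^2/2}$, sampling adds at most $\epsilon/2$ to (1). The slack in (2) absorbs this error. □

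### A.3 Serial Dictatorship

Let $z$ be the distance to the other curator's optimal set, and let $z^*=\min_Az$. Fix $0<\theta\le K^{-M}/8$ and $0<\eta\le D$. We track the quantile

$$\ell_t=\min\{s:p_t(z>s)\le\theta\}.$$

If this quantile stalls, the model must have a sharp peak just above it. We will show that the ancestral paths of such a peak can be shifted to many disjoint sets of comparable probability, which is impossible.

**Lemma 5 (Tails).** *For each $\kappa\in(0,\theta]$ there are $L_\kappa,n_\kappa\ge1$ such that, for all large enough $B$ and all $t$,*

$$p_{t+1}(z>\ell_t+L_\kappa)\le\theta/4,\qquad p_{t+n_\kappa}(z>\ell_t+n_\kappa L_\kappa)\le\kappa.$$

*Proof.* Let $Y_t(s)=p_t(z>s)$. By Lemma 1(a,b), in either order of play,

$$Y_{t+1}(s+1+R)\le K^MY_t(s)^2+KMe^{-B}+\Pr(|Z|>R).$$

Choose $R$ and $B$ so that the last two terms sum to at most $\kappa/8$, and set $L_\kappa=R+1$. Whenever $Y_t(s)\le\theta$, we get $Y_{t+1}(s+L_\kappa)\le Y_t(s)/8+\kappa/8$. Apply this once for the first claim, and iterate it for the second. □

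**Lemma 6 (Progress).** *There are $B,C_0,N_*,\sigma_0$ such that the following holds when $\sigma\le\sigma_0$ and both curators use $B$-steep distance rewards. If $T\ge C_0/\sigma+N_*$ and $\ell_T\ge z^*+\eta/\sigma$, then $\ell_t>\ell_T+1$ for some $t$ with $T-N_*\le t<T$.*

*Proof.* Write $\ell=\ell_T$, and suppose that $\ell_t\le\ell+1$ for all such $t$.

**Step 1: A peak, and the constants.** We have $p_T(z\ge\ell)\ge\theta$. By Lemma 5 and Theorem 1, there is $L$, depending only on $K,M,d,\theta$, such that

$$F=\{\ell\le z\le\ell+L,\ \rho\le L\}\quad\text{satisfies}\quad p_T(F)\ge\theta/2.$$

Fix an integer $m>10/\theta$, and set

$$G=2\sqrt{\log(2^{d/2}eKM)},\qquad c=\frac{\eta^2}{8D^2},\qquad k_1=1,\qquad k_{i+1}=\frac{3(L+2k_i)}{c}\quad(i<m).$$

The remaining constants are chosen in this order:

1. a small $\delta\le1/2$ and a large integer $\Lambda\ge8G/c$, as required in Step 5;
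2. $\kappa$, $L'$, $B$ and $C_0$, as required in Step 3;
3. a large integer $N_0\ge\max(L,L')/(G\delta)$;
4. $I=\lceil2\delta^{-2}\rceil$ and $N_*=N_0\Lambda^I+n_\kappa$;
5. a small $\sigma_0$.

**Step 2: A direction and a scale.** For $x\in F$, let $y=\Pi_Ax$. For small $\sigma$ we have $z(y)\ge z^*+\eta/(2\sigma)$. On $\{z\ge\eta/(4\sigma)\}$, the gradient of $z$ is a unit vector and is $O(\sigma)$-Lipschitz. Put $g=-\nabla z(y)$.

For $0<R\le N_*$, let $\mathcal C_R=(A-y)/R$. Let $v_R$ be the projection of $g$ onto $\mathcal C_R$, and let $\tau(R)=|g-v_R|^2$. The sets $\mathcal C_R$ are convex, contain $0$, and shrink as $R$ grows. So $|v_R|\le1$, and $\tau$ is nondecreasing with values in $[0,1]$.

Take $a^*\in A^*$. Convexity of $z$ gives $\langle g,a^*-y\rangle\ge\eta/(2\sigma)$. The unit vector $g^*$ from $y$ toward $a^*$ therefore satisfies $\langle g,g^*\rangle\ge c_0:=\eta/(2D)$. For small $\sigma$ we have $c_0g^*\in\mathcal C_R$, so $\tau(R)\le1-c_0^2$. Expanding the square gives

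$$\langle g,v_R\rangle\ge c_0^2/2=c.\tag{3}$$

For each $x$, at most half of the $I$ scales $N=N_0\Lambda^i$, $0\le i<I$, can have $\tau(\Lambda N)-\tau(N)>\delta^2$. So we can fix one scale $N$ for which

$$F'=\{x\in F:\tau(\Lambda N)-\tau(N)\le\delta^2\}\quad\text{satisfies}\quad p_T(F')\ge\theta/4.$$

From now on let $R=\Lambda N$, $v=v_R$ and $a(x)=y+Rv=\Pi_A(y+Rg)$. For small $\sigma$, the map $a:F\to A$ is $2$-Lipschitz.

**Step 3: Ancestral paths.** Let $h_j$ be the product of the two Bradley–Terry weights in round $T-N+j$. Let $S$ be the smoothing kernel, and define

$$\mathbb P(dx_0,\dots,dx_N)=p_{T-N}(dx_0)\prod_{j=0}^{N-1}h_j(x_j)\,S(x_j,dx_{j+1}).$$

Its last marginal is $p_T$, so it is a probability measure. By Lemma 1, $h_j\le KM$, and $h_j$ is nonincreasing in both $\rho$ and $z$.

Let $\xi_j=x_{j+1}-x_j$. Compare with the uncurated chain and use $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Outside an event of probability $e^{-N}$,

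$$\sum_j|\xi_j|^2\le G^2N,\qquad\text{and hence}\qquad\sum_j|\xi_j|\le GN.\tag{4}$$

Choose $\kappa\le\theta$ with $(2K\kappa)^{\delta^2}\le1/(eKM)$. By Theorem 1 and Lemma 5, we can choose $L'$, $B$ and $C_0$ so that $e^{-B}\le K\kappa$ and, in all these rounds,

$$p_t(\rho>L'-1)\le\kappa,\qquad p_t(z>\ell+L'-1)\le\kappa.$$

Call a point *good* if $\rho\le L'$ and $z\le\ell+L'$ there. Lemma 1(c) and $\tilde p_t\le Kp_t$ show that $h_j\le KM\cdot2K\kappa$ at every other point. So the probability that no $x_j$ with $j\le\delta^2N$ is good is at most

$$(KM)^N(2K\kappa)^{\delta^2N}\le e^{-N}.$$

For these indices, (4) and Cauchy–Schwarz give $|x_j-x_0|\le G\delta N$. Outside a further event of probability $e^{-N}$, therefore,

$$\rho(x_0)\le2G\delta N,\qquad z(x_0)\le\ell+2G\delta N.\tag{5}$$

Let $E$ be the set of paths that end in $F'$ and satisfy (4) and (5). For large $N_0$ we have $\mathbb P(E)\ge\theta/5$. Below, $y,g,v,a$ are evaluated at $x_N$.

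**Step 4: Paths in $E$ make little progress along $v$.** Let $\Delta=x_N-x_0$ and $u=(\Pi_Ax_0-y)/N\in\mathcal C_N$. Then $|u|\le G$, and $|Nu+\Delta|\le\rho(x_0)+\rho(x_N)\le3G\delta N$.

The convex set $\mathcal C_N$ contains $0$, $u$ and $\Lambda v$, so it contains $v+\delta u$. Since $x_N\in F'$,

$$|g-v-\delta u|^2\ge\tau(N)\ge|g-v|^2-\delta^2.$$

This gives $\langle g-v,u\rangle\le G^2\delta$. As $|g-v|\le1$, it follows that $\langle v-g,\Delta\rangle\le4G^2\delta N$.

By convexity of $z$ and (5), we also have $\langle g,\Delta\rangle\le z(x_0)-z(y)+L\le4G\delta N$. Adding the two bounds,

$$\langle v,\Delta\rangle\le8G^2\delta N.\tag{6}$$

**Step 5: Shifting the paths.** For $k\in\{k_1,\dots,k_m\}$, define $\Gamma_k$ on $E$ by

$$x_j'=x_j+\lambda_j(a-x_j),\qquad\lambda_j=\frac{kj}{RN}.$$

It fixes $x_0$, and $\lambda_j<1/3$ for large $N_0$. Write $(a-x_j)/R=v+\omega_j$. By (4), $|\omega_j|\le2G/\Lambda\le c/4$.

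All old and new points lie within a bounded distance of $y\in A$. For small $\sigma$ they are therefore interior to $\mathcal X$, where $S$ has the standard Gaussian density. We compare the three factors that determine the probability of the image.

*Weights.* Convexity gives $\rho(x_j')\le\rho(x_j)$. Near $y$ we have $\nabla z=-g+O(\sigma)$, so (3) gives $z(x_j')\le z(x_j)-ckj/(2N)$. Hence $h_j(x_j')\ge h_j(x_j)$. Since $|x_N'-x_N|\le2k$, we also get

$$\ell-2k\le z(x_N')\le\ell+L-ck/2.\tag{7}$$

*Gaussian factors.* The new increments are $\xi_j'=(1-\lambda_{j+1})\xi_j+\frac kN(v+\omega_j)$. By (4) and (6),

$$\frac12\sum_j\big(|\xi_j'|^2-|\xi_j|^2\big)\le8G^2k\delta+\frac{2G^2k}{\Lambda}+\frac{2Gk^2}{R}+\frac{2k^2}{N}.\tag{8}$$

*Volume.* The map $x_N\mapsto x_N'$ multiplies distances by at least $1-3k/R$, because $a$ is $2$-Lipschitz. Given $x_N$, each other $x_j$ undergoes a dilation by $1-\lambda_j$. So $\Gamma_k$ is injective. By Fubini's theorem, it multiplies Lebesgue measure in $(x_1,\dots,x_N)$ by at least $(1-3k/R)^{dN}\ge1-3dk/\Lambda$.

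The number $k_m$ was fixed before $\delta$, $\Lambda$ and $N_0$. We can therefore choose these so that the right side of (8) and $3dk/\Lambda$ are both at most $1/4$. Then

$$\mathbb P(\Gamma_kE)\ge\tfrac34e^{-1/4}\,\mathbb P(E)\ge\theta/10.$$

By the choice of the $k_i$, the $m$ intervals in (7) are pairwise disjoint. So the sets $\Gamma_{k_i}E$ are disjoint, and their total probability is at least $m\theta/10>1$. This is a contradiction. □

*Proof of Theorem 2.* Let $T\ge C_0/\sigma+N_*(D/\sigma+2)$, and suppose that $\ell_T\ge z^*+\eta/\sigma$. Applying Lemma 6 backward $\lfloor D/\sigma\rfloor+1$ times gives a time at which $\ell_t>D/\sigma$. This is impossible, since $z\le D/\sigma$.

Return to the original units. For small $\sigma$ and $t\ge C/\sigma$, we have shown that $p_t(z>z^*+\eta)\le\theta$. Theorem 1 gives $p_t(\rho>\eta)\le\theta$. The compact sets $\{\rho\le\eta,\ z\le z^*+\eta\}$ decrease to $A^*$ as $\eta\downarrow0$, so for small $\eta$ they lie in $B_\varepsilon(A^*)$. Take such an $\eta$ and $\theta\le\varepsilon/2$. □

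### A.4 General Rewards and Kernels

*Proof of Theorem 3.* Let $\lambda_t=\min(\lambda,\ \min r_O+tb)$. We show by induction that $\hat p_t(r_O<\lambda_t)\le\varepsilon$. At $t=0$ the event is empty. If the bound holds at time $t$, the assumption on $S$ gives

$$p_{t+1}(r_O<\lambda_t+2b)\le1-q(1-\varepsilon)\le(1-q)(1+1/K).$$

Apply Lemma 1(b) to the Owner and Lemma 1(a) to the Public:

$$\hat p_{t+1}(r_O<\lambda_t+b)\le M\big(e(1-q)^K+Ke^{-b}\big)\le\Big(\frac e3+\frac1{11}\Big)\varepsilon\le\varepsilon.$$

Since $\lambda_{t+1}\le\lambda_t+b$, the induction is complete. □
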